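\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\flipit}{\ensuremath{\mathsf{FlipIt}}}
\newcommand{\Q}{\ensuremath{\mathsf{QFlip}}}
\newcommand{\Chase}{\ensuremath{\mathsf{Chase}}}
\newcommand{\composite}{\ensuremath{\mathsf{composite}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\Qn}{\mathcal{Q}_n}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}

\title{\Chase{}: Learning Against Arbitrary Non-Adaptive Opponents in the \flipit{} Security Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{\Chase{}: Learning Against Arbitrary Non-Adaptive Opponents}
\institute{}
\maketitle

\begin{abstract}
Stealthy attacks force a player to pay for information. In the \flipit{} security game, a player finds out when its opponent last moved only by making a costly move of its own. Learning strategies such as \Q{} have been tested against Renewal opponents and proved to converge against a Periodic one. We study discrete \flipit{} against an \emph{arbitrary} non-adaptive opponent, and measure expected regret against finite-state \emph{adaptive} strategies. We introduce \Chase{}, whose regret after $T$ ticks against each fixed finite-state strategy is at most $T\exp(-\Omega(\sqrt{\ln T\ln\ln T}))$ on every schedule of opponent moves. \Chase{} is not computationally efficient, but it needs no knowledge of the opponent, and its expected average benefit is asymptotically optimal against every stationary schedule. We then show that for every $\alpha<1$ there are a move cost and a finite set of \Q{} policies against which every learner has worst-case regret above $T^\alpha$ for large $T$. The bounds meet when the integer move cost $k$ and the number of states $n$ satisfy $k\ge\ln T$ and $2k^2\le n\le\exp((\ln T)^{1/4})$. In this range the minimax regret is $T\exp(-\Theta(\sqrt{\ln T\ln\ln T}))$.
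\end{abstract}

\section{Introduction}

Persistent attackers take over keys and machines without being noticed, and defenders reset them without knowing whether a reset is needed. The \flipit{} game of van Dijk et al.~\cite{FlipIt} captures this situation. Two players may seize a resource at any time, at a cost, and each wants to hold it for as long as possible with as few moves as possible. A Last Move (LM) player receives a single piece of feedback: whenever it moves, it learns the time of the opponent's latest move.

Oakley and Oprea~\cite{QFlip} asked whether an LM player can learn to play well with no prior knowledge of its opponent. Their strategy \Q{} runs Q-Learning on a state made of one or two clocks. They proved convergence against a Periodic opponent when the future discount is zero, and reported good performance against several other Renewal opponents. They left non-adaptive opponents outside the Renewal class to future work, together with the problem of making their most general strategy converge faster. The two questions belong together. A maintenance calendar need not have independent intervals, or follow any statistical law, and we would like to know how long it takes to learn to exploit one.

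In this paper the opponent may use any schedule that is fixed before play. We compare the learner with the finite-state LM strategy that does best on that schedule in hindsight. This benchmark includes the deterministic \Q{} policies with bounded clocks. It is hard to match because of stealth. What an adaptive strategy does next depends on what its own earlier moves revealed. A learner that stops imitating it for a moment no longer knows its state, and may be unable to resume.

We first show that the benchmark can nevertheless be matched. Against $n$-state strategies, $(n/\epsilon)^{O(\ln(1/\epsilon))}$ ticks suffice to bring the regret per tick down to $(1+k)\epsilon$, where $k$ is the move cost. We then show that polynomially many ticks do not suffice. A suitable schedule makes it expensive to abandon a strategy, and this effect can be nested to any depth. For slowly growing $k$ and $n$, the two arguments give the same rate up to a constant factor in the exponent.

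Thus a learner can exploit any regularity that a finite-state player could exploit, but no choice of state, reward or function approximation makes it do so in polynomially many ticks on all schedules. Our contributions, all for the discrete game and in expectation, are the following.

\begin{itemize}
\item We introduce \Chase{}, an LM strategy with sublinear regret against every finite-state LM strategy on every schedule.
\item We prove that no LM strategy has a regret bound $f(k,n)T^{\alpha}$ with a fixed $\alpha<1$, even against \Q{} policies that differ only in their first move.
\item We show that the minimax regret is $T\exp(-\Theta(\sqrt{\ln T\ln\ln T}))$ for integers $k\ge\ln T$ and $2k^2\le n\le\exp((\ln T)^{1/4})$.
\item We show that against every stationary schedule, \Chase{} asymptotically earns the average benefit of the best LM player that knows the schedule's law.
\end{itemize}

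\paragraph{Paper organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:background} defines the game and states the main theorem. We describe \Chase{} in Section~\ref{sec:strategy} and analyze it in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:general} combines the bounds and removes the parameters of \Chase{}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Related Work}\label{sec:related}

Van Dijk et al.~\cite{FlipIt} found optimal LM responses to Periodic and Exponential opponents. For other Renewal opponents they proposed a Greedy strategy, which needs the opponent's distribution and can be suboptimal. Laszka et al.~\cite{Laszka} studied adaptive attacks when the defender's moves are visible. After \Q{}~\cite{QFlip}, Greige and Chin~\cite{Greige} evaluated deep Q-networks experimentally. Zheng et al.~\cite{Zheng} proved regret bounds for a variant with independent, identically distributed attack times, where the benchmark is the best defense period. We know of no earlier regret bound for \flipit{} against adaptive benchmark strategies on arbitrary schedules.

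Finite-state benchmarks for individual sequences, and their use to obtain optimality on stationary sources, are classical in prediction~\cite{FMG}. The work closest to ours is by Feige, Koren and Tennenholtz~\cite{FKT}, who identified the problem of losing track of a reference policy's state. Their learner sees only its own reward. For a fixed set of policies they prove regret $O(T\ln\ln T/\ln^{1/4}T)$ and a lower bound of $\Omega(T/\ln^{3/2}T)$, whereas free observation of all rewards gives $O(\sqrt T)$. An LM player is in a different position. It does not generally see its own gain, but it can buy full observation by moving at every tick. For stateless experts, purchased observation is the label efficient model of Cesa-Bianchi, Lugosi and Stoltz~\cite{CLS}, and leads to regret of order $T^{2/3}$. Our rate differs from all of these.

We borrow several ideas. From~\cite{FKT} we take guessing a policy's state at random, working at a random time scale, and hiding a good policy among others that differ only in their initial state. Peng and Zhang~\cite{PZ} improve a weak learner by repeated bootstrapping, in the setting of experts with small memory. They also count the occasions on which sampling the best expert would retain it for good, as we do in Lemma~\ref{lem:pass}. Their learner watches a pool of experts for free, which an LM player cannot do. The noise in Lemma~\ref{lem:trap} is the multi-scale random walk of Dekel et al.~\cite{DDKP}, also used in~\cite{FKT}. We give it Laplace increments, as in private counting~\cite{DNPR,CSS}. The main new steps are the error reduction in Lemma~\ref{lem:boost} and the recursive construction in Lemma~\ref{lem:amplify}.

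\section{Background on the \flipit{} Game}\label{sec:background}

We use the discrete game of~\cite{QFlip}, with ticks $t=1,2,\dots$. Player~0 is the opponent and Player~1 is the learner. We write $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$.

\paragraph{Non-adaptive Strategies.} Player~0 fixes a \emph{schedule} $x\subseteq\{0,1,2,\dots\}$ of move times, with $0\in x$. The \emph{age} at tick $t$ is $\tau_t=t-\max(x\cap[0,t])$. A randomized non-adaptive strategy is a distribution over schedules.

\paragraph{Adaptive Strategies.} At each tick, an LM Player~1 either waits and learns nothing, or moves, pays $k>0$ and learns $\tau_t$. It controls tick $t$ if it has moved in $(t-\tau_t,t]$, so ties go to Player~0. Its benefit $\beta_T$ is the number of ticks it controls up to $T$, minus $k$ times the number of its moves. An LM strategy may be randomized and may use its entire history.

\paragraph{Benchmark Strategies.} An \emph{$n$-state strategy} has state set $[n]$ and an initial state. Each state prescribes waiting or moving. The next state is a function of the current state and, after a move, of $\min(\tau_t,n)$. We write $\Fn$ for this class. It has at most $n2^nn^{n(n+1)}$ members, so $\ln|\Fn|\le 2n^3$.

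A \emph{table} makes its first move at a fixed tick in $[n]$. After a move with feedback $\tau$, it moves again $w(\min(\tau,n))$ ticks later, for a fixed function $w$ with values in $[n]$. We write $\Qn$ for the class of tables. A countdown to the next move shows that $\Qn\subseteq\Fn$. The \composite{} state of \Q{} consists of the time since the player's own last move and the time since the opponent's last known move. Their difference is the latest feedback, so each table is a deterministic policy on \composite{} states.

\paragraph{Regret.} For an LM strategy $\mathcal L$ and a class $\mathcal C$, let
\[
R_T(\mathcal L,\mathcal C)=\max_x\Bigl(\max_{\pi\in\mathcal C}\beta_T(\pi,x)-\E\,\beta_T(\mathcal L,x)\Bigr),
\qquad R_T(\mathcal C)=\inf_{\mathcal L}R_T(\mathcal L,\mathcal C).
\]
Put $\lambda(T)=\sqrt{\ln T\ln\ln T}$. Our main result is the following.

\begin{theorem}\label{thm:main}
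There are absolute constants $c,C,T_0>0$ such that, for all $T\ge T_0$ and all integers $k,n$ with $k\ge\ln T$ and $2k^2\le n\le\exp((\ln T)^{1/4})$,
\[
Te^{-C\lambda(T)}\le R_T(\Qn)\le R_T(\Fn)\le Te^{-c\lambda(T)}.
\]
\end{theorem}

The cost $k$ is measured in ticks, so letting it grow amounts to refining the time grid. Theorems~\ref{thm:upper} and~\ref{thm:lower} also give bounds for fixed $k$ and $n$.

\section{New Adaptive Strategy for \flipit{}}\label{sec:strategy}

The central task is to match one known strategy whose current state is unknown. We isolate this task first, and then build \Chase{} from its solution. The parameters are $n$ and an accuracy $\epsilon\in(0,1/16]$.

\subsection{Modeling \flipit{} as a Lane Game}\label{sec:lanes}

A \emph{lane game} is a sequence, fixed in advance, of reward functions $r_t:[n]\to[0,1]$ and transition functions $f_t:[n]\to[n]$. A \emph{lane} over an interval of steps is a sequence of states with $s_{t+1}=f_t(s_t)$, and its reward is $\sum_t r_t(s_t)$. At step $t$ the player has two options.
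\begin{itemize}
\item \emph{Follow} a state $s$ of its choice, earn $r_t(s)$, and learn only $f_t(s)$.
\item \emph{Audit}, earn $0$, and learn the functions $r_t$ and $f_t$.
\end{itemize}
An \emph{$(\ell,\theta)$-chaser} is a strategy for $\ell$ steps whose expected reward, in every lane game, is at least that of the best lane minus $\theta\ell$. Any strategy for one step is a $(1,1)$-chaser.

A strategy $\pi\in\Fn$ and a schedule define a lane game as follows. A step consists of $\ell_0=\lceil1/\epsilon\rceil$ ticks. To follow $s$, run $\pi$ from state $s$, and add a move at the first tick of the step if $\pi$ waits there. The feedback of an added move is ignored. Let $f_t(s)$ be the final state and $b_t(s)$ the benefit earned in the step. Because of the move at the first tick, $b_t(s)$ does not depend on earlier play. Set
\begin{equation}\label{eq:reward}
r_t(s)=\frac{b_t(s)+k\ell_0}{(1+k)\ell_0}\in[0,1].
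\end{equation}
To audit, move at every tick of the step. This earns at least $0$ on the scale~\eqref{eq:reward}. It reveals every age in the step, and hence $r_t$ and $f_t$ for all $\pi\in\Fn$ at once.

The actual run of $\pi$ is a lane. An added move costs $k$ and never reduces control. So on the scale~\eqref{eq:reward}, the true benefit of $\pi$ exceeds the reward of this lane by at most $\epsilon$ per step.

\subsection{The \Chase{} Strategy}

Let $\mathcal A$ be an $(\ell,\theta)$-chaser with $0<\theta\le1$, and let $D\ge16$ be an integer. We construct a longer and more accurate chaser. Set
\[
h=\theta/D,\qquad P=nD^3,\qquad W_j=\lceil D/\theta^2\rceil P^j .
\]
A \emph{block} is $\ell$ steps, and the new chaser plays $W_{D^2+D}$ blocks. For each $j\le D^2+D$ we split these into consecutive \emph{$j$-windows} of $W_j$ blocks. The \emph{parts} of a $j$-window are the $P$ windows of level $j-1$ inside it.

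\myparagraph{Shortfall Estimation}
The \emph{shortfall} $e_b(s)\in[0,1]$ is the reward of the best lane over block $b$, minus the reward of the lane that enters the block in state $s$, divided by $\ell$. Each block is \emph{marked} independently with probability $h$, and its mark is consulted only once the block begins.

A \emph{trial} starts in a uniformly random state and stays on the resulting lane. It follows the lane through unmarked blocks. In a marked block it audits every step, from which it computes both the continuation of the lane and its shortfall. If the lane enters block $b$ in state $s$, the trial records $\hat e_b=e_b(s)/h$ when $b$ is marked and $\hat e_b=0$ otherwise.

\myparagraph{Action Choice}
The new chaser uses a ladder of $D$ rungs, given in Algorithm~\ref{alg:rung}. Rung $i<D$ looks for a lane whose shortfall is at most $ih$ per block. While it has no candidate, it passes play to rung $i+1$, which is more tolerant and uses shorter windows. Rung $D$ runs $\mathcal A$. The chaser draws $j_0$ uniformly from $\{D,\dots,D^2+D-1\}$ and calls rung $1$ on each $j_0$-window in turn.

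\begin{algorithm}[t]
\caption{Rung $i$ on a $j$-window}\label{alg:rung}
\begin{algorithmic}[1]
\If{$i=D$} run $\mathcal A$ afresh on every block and return \EndIf
\For{each part of the window, in order}
  \If{no trial is running} start one with probability $1/D^2$ \EndIf
  \If{no trial is running} call rung $i+1$ on this part
  \Else
    \State Continue the trial through this part, one block at a time
    \State As soon as $\sum(\hat e_b-ih)>\theta W_{j-1}$, summed over the whole trial,
    \Statex \hspace{4.2em} stop the trial and run $\mathcal A$ afresh on each remaining block of the part
  \EndIf
\EndFor
\State End any running trial
\end{algorithmic}
\end{algorithm}

\myparagraph{Algorithm Definition}
Lemma~\ref{lem:boost} will show that this construction multiplies the error by $8/D$. Starting from a $(1,1)$-chaser, we repeat it until we have an $(\ell^*,\epsilon)$-chaser. \Chase{} then plays in \emph{epochs} of $\ell^*$ steps, choosing a strategy for each epoch by the label efficient rule of~\cite{CLS}.

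Let $v_t(\pi)\in[0,1]$ be the reward per step of the best lane of $\pi$ over epoch $t$. With probability $\epsilon$, \Chase{} audits the whole epoch and sets $z_t(\pi)=(1-v_t(\pi))/\epsilon$ for all $\pi\in\Fn$. Otherwise it sets $z_t=0$, draws $\pi$ with probability
\[
p_t(\pi)\propto\exp\Bigl(-\epsilon^2\sum_{t'<t}z_{t'}(\pi)\Bigr),
\]
and runs the $(\ell^*,\epsilon)$-chaser on the lane game of $\pi$.

\section{Theoretical Analysis for Arbitrary Schedules}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $k>0$, $n\ge1$ and $0<\epsilon\le1/16$. For a suitable $D$, \Chase{} satisfies
\[
R_T(\Chase,\Fn)\le(1+k)(4\epsilon T+B)\qquad\text{for all }T,
\]
where $\ln B=O(\ln(1/\epsilon)\ln(n/\epsilon))$. If $\ln n\le\sqrt{\ln(1/\epsilon)}$, one can take
\[
\ln B=O\bigl(\ln^2(1/\epsilon)/\ln\ln(1/\epsilon)\bigr).
\]
The implied constants are absolute.
\end{theorem}

We first bound how often a rung passes play to the next one. We then sum these bounds over the ladder, where the random choice of $j_0$ makes them telescope. The theorem follows by iteration.

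Fix a lane game on $W_{D^2+D}$ blocks and a best lane over all of it, called the \emph{reference lane}. Let $d_b$ be its shortfall in block $b$. Let $\hat d_b=d_b/h$ if $b$ is marked, and $\hat d_b=0$ otherwise.

\begin{lemma}\label{lem:pass}
Condition on all marks and on the play before a call to rung $i<D$. Let $y_1,\dots,y_P$ be the averages of $\hat d_b$ over the parts of its window, and let $\bar y$ be their mean. The expected fraction $\phi$ of parts passed to rung $i+1$ satisfies
\[
h\phi\le\frac hD+\frac1P\sum_{u=1}^P\bigl(y_u-(i-1)h\bigr)^+-(\bar y-ih)^+ .
\]
\end{lemma}
\begin{proof}
Let the window have level $j$. Call part $u$ \emph{safe} if $\sum_{v=u}^{u'}(y_v-ih)\le0$ for all $u\le u'\le P$. Consider a trial that starts on the reference lane at a safe part. Its running sum is at most $0$ at the end of every part. Every term is at least $-ih\ge-\theta$, so the sum is at most $\theta W_{j-1}$ within every part. The trial therefore lasts until the window ends.

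Whenever a safe part begins with no trial running, such a trial starts with probability $1/(nD^2)$. The expected number of safe parts that are passed on is thus at most $nD^2=P/D$.

To count unsafe parts, take the first one and a run of parts starting there on which $\sum(y_v-ih)>0$. Repeat after the end of this run. We obtain disjoint runs that cover all unsafe parts. On each run, $\sum(y_v-(i-1)h)^+$ is at least $h$ times its length. Write $Y=\frac1P\sum_u(y_u-(i-1)h)^+$. Then $h$ times the fraction of unsafe parts is at most
\[
\min(h,Y)=Y-(Y-h)^+\le Y-(\bar y-ih)^+,
\]
where we used $Y\ge\bar y-(i-1)h$.\qed
\end{proof}

\begin{lemma}\label{lem:boost}
The ladder turns an $(\ell,\theta)$-chaser into an $(\ell W_{D^2+D},\,8\theta/D)$-chaser.
\end{lemma}
\begin{proof}
Let $a$ and $\hat a$ be the averages of $d_b$ and $\hat d_b$ over all blocks, so $\E\hat a=a$. Define the player's shortfall in a block in the same way as for a lane. We must show that its expected average shortfall is at most $a+8h$.

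\emph{Charges.} Charge $\theta$ for a block played by $\mathcal A$, and $\hat e_b$ for a block played by a trial. Given the past, the expected shortfall is at most $\theta$ in the first case. In the second it is at most $e_b(s)+h$, and the expected charge is $e_b(s)$. So the expected average shortfall exceeds the expected average charge by at most $h$.

\emph{Prices.} Give a block the \emph{price} $ih$ if rung $i$ is the last rung called on it. At rung $D$, charge and price agree. Consider a trial at rung $i<D$ on a $j$-window, together with the rest of the part in which it stops. On these blocks the total charge exceeds the total price by at most
\[
\theta W_{j-1}+1/h+\theta W_{j-1}\le3\theta W_{j-1},
\]
since $1/h\le\theta W_0$. Each part starts a trial with probability at most $1/D^2$, and there are fewer than $D$ such rungs. So the expected average charge exceeds the expected average price by at most $3\theta/D=3h$. It remains to bound the latter by $a+4h$.

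\emph{Telescoping.} Condition on the marks and on $j_0$. Let $\phi_i$ be the expected fraction of all blocks that are passed from rung $i$ to rung $i+1$. The expected average price is $h+h\sum_{i=1}^{D-1}\phi_i$. Let $G_j(i)$ be the mean, over all $j$-windows, of $(\bar y-ih)^+$, where $\bar y$ is the window's average of $\hat d_b$. Then $0\le G_j(i)\le\hat a=G_j(0)$.

Rung $i$ works at level $j_0-i+1$. The right side in Lemma~\ref{lem:pass} is nonnegative for every window, whether or not rung $i$ is called on it. Hence
\[
h\phi_i\le h/D+G_{j_0-i}(i-1)-G_{j_0-i+1}(i).
\]
Summing and regrouping gives
\[
h\sum_{i=1}^{D-1}\phi_i\le h+\hat a+\sum_{i=1}^{D-2}\bigl(G_{j_0-i-1}(i)-G_{j_0-i+1}(i)\bigr).
\]
Now average over the $D^2$ consecutive values of $j_0$. Each term of the last sum telescopes, and its average is at most $2\hat a/D^2$. After averaging over the marks, the expected average price is at most $2h+a+2a/D$. If $a\le\theta$, this is at most $a+4h$. If $a>\theta$, the same bound holds because no price exceeds $\theta$.\qed
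\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
We apply Lemma~\ref{lem:boost} $\lceil\ln(1/\epsilon)/\ln(D/8)\rceil$ times, always with $\theta>\epsilon$. Therefore
\begin{equation}\label{eq:length}
\ln\ell^*\le\Bigl\lceil\frac{\ln(1/\epsilon)}{\ln(D/8)}\Bigr\rceil\Bigl(\ln\frac{2D}{\epsilon^2}+2D^2\ln(nD^3)\Bigr).
\end{equation}
For $D=16$ this is $O(\ln(1/\epsilon)\ln(n/\epsilon))$. If $\ln n\le\sqrt{\ln(1/\epsilon)}$, take $D=\max(16,\lceil\ln^{1/4}(1/\epsilon)\rceil)$. The two factors in~\eqref{eq:length} are then $O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ and $O(\ln(1/\epsilon))$.

Suppose that $N$ epochs are complete by tick $T$. For nonnegative losses $z_t$, exponential weights with rate $\eta$ satisfy the standard inequality (see~\cite{CLS})
\[
\sum_{t=1}^N\langle p_t,z_t\rangle-\sum_{t=1}^Nz_t(\pi)\le\frac{\ln|\Fn|}{\eta}+\frac\eta2\sum_{t=1}^N\langle p_t,z_t^2\rangle
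\]
for every $\pi$. Here $\eta=\epsilon^2$. Given the past, $z_t$ has mean $1-v_t$ and second moment at most $1/\epsilon$. Thus
\[
\sum_t v_t(\pi)-\E\sum_t\langle p_t,v_t\rangle\le 2n^3/\epsilon^2+\epsilon N/2 .
\]
In epoch $t$, the conditional expected reward per step of \Chase{} is at least $\langle p_t,v_t\rangle-2\epsilon$. On the same scale, the true benefit of $\pi$ is at most $v_t(\pi)+\epsilon$, by Section~\ref{sec:lanes}. An incomplete epoch adds at most $(1+k)\ell_0\ell^*$ to the regret. Undoing the scaling~\eqref{eq:reward} gives the claim with $B=\ell_0\ell^*(2n^3/\epsilon^2+1)$.\qed

\smallskip
The proof uses neither the initial state of $\pi$ nor the initial owner of the resource. The bound therefore also holds when \Chase{} starts at a later tick and is compared with the continuing run of $\pi$.

\section{Lower Bound for Every LM Strategy}\label{sec:lower}

\begin{theorem}\label{thm:lower}
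Let $K\ge2$, $k\ge250K^2$, $n\ge2k^2$ and $T\ge3$ be integers, and put $M=4k^2(12000K\ln T)^{2K}$. If $T\ge M$, then
\[
R_T(\Qn)\ge T^{1-1/K}/M-k-2 .
\]
This holds already for a class of $4K+2$ tables that differ only in the time of their first move.
\end{theorem}

For fixed $K$, $k$ and $n$, the bound is $T^{1-1/K-o(1)}$. We prove it through an auxiliary shell game. We first build a trap that is expensive to leave. We then use traps to make one shell game simulate another, which multiplies the lower bound at the price of four more balls. Finally, we encode the shell game as a \flipit{} schedule.

\subsection{The Shell Game}

There are $m$ balls, $m$ cups, $S$ rounds and an integer \emph{audit price} $A\ge2$. An \emph{instance} is a random sequence of \emph{hit sets} $H_1,\dots,H_S\subseteq[m]$, whose law is known to the player. In round $t$ the balls are hidden under the cups by a bijection $\sigma_t$. The bijections $\sigma_1,\dots,\sigma_{S+1}$ are uniform, and independent of each other and of the hit sets. Let $\psi_t=\sigma_{t+1}\sigma_t^{-1}$. In round $t$ the player
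\begin{enumerate}
\item \emph{bets} on a cup;
\item is shown the set $\sigma_t(H_t)$ of hit cups;
\item \emph{follows} a cup $j$, and the next cup $\psi_t(j)$ of its ball is announced;
\item may \emph{audit}, and is then told all of $\psi_t$.
\end{enumerate}
The player pays $A$ if it audits. Otherwise it pays $1$ if the cup it bet on is hit or differs from the cup it followed, and $0$ if not. The \emph{gap} of the instance is the infimum, over players, of the expected total payment minus the expected number of hits on ball $1$.

In the analysis of a player we fix its random seed. The \emph{status} of a ball or cup is whether it is hit.

\begin{lemma}\label{lem:sym}
Suppose that round $t$ is not audited, and let $J$ be the ball followed in it. Condition on all the randomness of the hit sets, on $\sigma_1,\dots,\sigma_t$, and on the player's observations through round $t$. The following hold in round $t+1$.
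\begin{enumerate}
\item[(a)] Any cup other than the announced one holds a uniform ball other than $J$.
\item[(b)] The law of the set of hit cups depends only on the announced cup, $|H_{t+1}|$ and the status of $J$.
\item[(c)] Given also that set, any cup other than the announced one holds a ball that is uniform among the balls other than $J$ with that cup's status.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditioning involves $\sigma_{t+1}$ only through the announced cup $\sigma_{t+1}(J)$. So the other balls are arranged uniformly among the other cups.\qed
\end{proof}

Each announced cup is itself uniform and independent of everything before it. So by (b), a player that keeps following one ball without audits has observations whose law depends only on that ball's statuses and on the sizes of the hit sets.

\subsection{The Trap}

Let $m\ge6$. Four balls other than ball $1$ are called \emph{extra}: three \emph{decoys} and one \emph{sink}. The others are \emph{original}. Set
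\[
L=1+\lfloor\log_2A\rfloor,\qquad q=\frac1{4m},\qquad\Lambda=49mL^2,\qquad\gamma=\frac q{2\Lambda}.
\]
Let $\varphi$ equal $q$ on $(-\infty,-\Lambda]$ and $2q$ on $[\Lambda,\infty)$, and be linear with slope $\gamma$ in between. Let $\rho(s)$ be $s$ with its lowest binary $1$ removed. Define $Z_0=0$ and $Z_s=Z_{\rho(s)}+\xi_s$ for $s\in[A]$, where the $\xi_s$ are independent with density $e^{-|z|/L}/(2L)$.

A \emph{trap} consists of $A$ rounds and uses fresh randomness. In round $s$ exactly one ball is hit, independently across rounds given $Z$. Each original ball is hit with probability $\varphi(Z_s)$ and each decoy with probability $\varphi(Z_s+1)$. The sink takes the remaining probability, which exceeds $1/2$. The player's \emph{excess} is its payment in the trap minus the number of hits on ball $1$ in the trap.

\begin{lemma}\label{lem:trap}
Given any history before a trap, the expected excess is nonnegative. If the round before the trap is not audited and the ball followed in it is extra, the expected excess is at least $A/(10^4m^3L^2)$.
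\end{lemma}
\begin{proof}
We need two facts about $Z$. First, $Z_s$ is a sum of at most $L$ increments, so $\E|Z_s|\le L^2$ and
\begin{equation}\label{eq:tail}
\Pr[|Z_s|>\Lambda-1]\le q/12 .
\end{equation}
Second, fix $r$ and add $1$ to every $Z_s$ with $s>r$. This changes $\xi_s$ only if $\rho(s)\le r<s$. There is at most one such $s$ for each value of $s-\rho(s)$, hence at most $L$ in all. So the joint density changes by a factor between $1/e$ and $e$, and for every $\Psi\ge0$,
\begin{equation}\label{eq:shift}
\E[\Psi(Z_{>r}+1)\mid Z_{\le r}]\ge e^{-1}\,\E[\Psi(Z_{>r})\mid Z_{\le r}] .
\end{equation}

Let $I_s$ be the ball bet on and $J_s$ the ball followed in round $s$ of the trap, and let $J_0$ be the ball followed just before it. Let $\alpha$ be the probability of at least one audit in the trap. The payment in round $s$ is at least the indicator that $I_s$ is hit, plus $A-1$ if the round is audited. Given $Z$, every ball is at least as likely to be hit as ball $1$. An extra ball is more likely by at least $\gamma$ when $|Z_s|\le\Lambda-1$. Therefore
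\begin{equation}\label{eq:excess}
\E[\text{excess}]\ge(A-1)\alpha+\gamma\sum_{s=1}^A\Pr[I_s\text{ is extra},\ |Z_s|\le\Lambda-1].
\end{equation}
This proves the first statement.

Under the hypothesis of the second statement, we claim that a player that never audits has $\Pr[I_s\text{ is extra}]\ge q/3$ for every $s$. We prove this conditionally on each event of a partition.

\emph{Case 1: $I_s\ne J_{s-1}$.} By Lemma~\ref{lem:sym}(a), the probability is at least $3/m$.

\emph{Case 2: $I_s=J_{s-1}=\dots=J_0$.} The probability is $1$.

\emph{Case 3: the event $E_r=\{J_{r-1}\ne J_r=\dots=J_{s-1}=I_s\}$, for $1\le r<s$.} Condition on $Z_{\le r}$, on $J_{r-1}$, and on observations that lead the player to change balls in round $r$. At least two decoys differ from $J_{r-1}$. If the player takes an unhit cup, one of these decoys is unhit, so $J_r$ is a decoy with probability at least $1/m$ by Lemma~\ref{lem:sym}(c). If it takes the hit cup, then by Lemma~\ref{lem:sym}(b) it has learned only that the hit ball is not $J_{r-1}$. Each of the other decoys is then the hit ball with probability at least $q$. Either way, $J_r$ is a decoy with probability at least $q$.

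Now condition on $J_r$ as well. Everything so far depends on $Z$ only through $Z_{\le r}$. While the player keeps its ball, the law of its observations depends only on that ball's hit probabilities. Hence there is one function $\Psi$ such that, given $Z$, the event $E_r$ has probability $\Psi(Z_{>r})$ if $J_r$ is original and $\Psi(Z_{>r}+1)$ if $J_r$ is a decoy. By~\eqref{eq:shift},
\[
\Pr[E_r,\ J_r\text{ is a decoy}]\ge(q/e)\Pr[E_r,\ J_r\text{ is original}].
\]
So $\Pr[I_s\text{ is extra}\mid E_r]\ge q/(e+q)\ge q/3$, and the claim follows.

A general player agrees with one that never audits until its first audit. It therefore has $\Pr[I_s\text{ is extra}]\ge q/3-\alpha$. If $\alpha\ge q/12$, the first term of~\eqref{eq:excess} is at least $A/(96m)$. Otherwise, by~\eqref{eq:tail}, the second term is at least $\gamma Aq/6=A/(9408m^3L^2)$.\qed
\end{proof}

\subsection{Nesting the Traps}

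We would like to multiply the gap by repeating each hit set $U$ times. A player could dodge the repeated hits by changing balls. We therefore place a trap afterwards, so that changing balls costs at least as much as it saves.

\begin{lemma}\label{lem:amplify}
Suppose that an instance with $m-4\ge2$ balls and $S$ rounds has gap at least $\Delta$ at price $A$. Let $U$ be an integer with $1\le U\le A/(10^4m^4L^2)$. Then some instance with $m$ balls and at most $2AS$ rounds has gap at least $U\Delta$ at the same price.
\end{lemma}
\begin{proof}
Call the given game \emph{small}. Its balls are the original balls of a \emph{large} game, which also has four extra balls. Replace each small round $t$ by a \emph{cycle} consisting of
\begin{itemize}
\item an \emph{entry} round with no hits;
\item a \emph{burst} of $U$ rounds, each of which hits $H_t$ and two fixed extra balls;
\item a \emph{buffer} of $U$ rounds with no hits;
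\item a trap.
\end{itemize}
A cycle has $1+2U+A\le2A$ rounds. Given a large player, we build a small player that simulates it.

\emph{Simulation.} At the start of cycle $t$, the small player \emph{names} each original ball by its cup in small round $t$. The extra balls have permanent names. For each large round, it draws a fresh uniform assignment of names to large cups. As long as the names stay the same, it can answer every request to follow or audit.

It bets on the name of the ball that the large player follows in the entry round, or arbitrarily if that ball is extra. It is shown the hit names, and can then run the burst.

In each buffer round it first announces a uniform next cup for the followed ball, and sees whether the large player audits. If so, it completes the assignment uniformly. At the first buffer round that is not audited, it follows the name of that ball in the small game, or its own bet if the ball is extra, and does not audit. It now knows the name of that ball for small round $t+1$. It puts this name in the announced cup, and assigns the other new names uniformly to the other cups. If all $U$ buffer rounds are audited, then in the last of them the small player follows its bet, audits, and translates all old names into new ones.

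The rest of the cycle uses the new names. The small player draws the trap's hits by name, which is possible because the trap treats all original balls alike.

Given the small game's randomness and everything simulated earlier, each new arrangement of balls is uniform and each trap has its prescribed law. The large player therefore faces exactly the large game.

\emph{Payments.} Let $c$ be the small player's payment in round $t$. Let $c'$ be the large player's payment in the entry, burst and buffer of cycle $t$. Let $\mathcal E$ be the event that in these rounds the large player makes no audit, and does not follow a single original ball throughout. We claim that
\begin{equation}\label{eq:pay}
Uc\le c'+U\cdot\mathbf 1_{\mathcal E}.
\end{equation}
If the small player audits, then $c'\ge UA=Uc$. Otherwise $c\le1$. This settles the case $\mathcal E$, and also the case of a large audit, because $A\ge U$. In the remaining case the large player follows one original ball throughout, and the small player bets on and follows that ball. Then $c=1$ only if the ball is in $H_t$. If it is, the large player pays $1$ in every burst round, whichever cup it bets on. This proves~\eqref{eq:pay}.

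Let $\mathcal X\subseteq\mathcal E$ be the event that, in addition, the ball followed in the last buffer round is extra. We show that $\Pr[\mathcal X]\ge\Pr[\mathcal E]/m$. On $\mathcal E$, either one extra ball is followed throughout, and $\mathcal X$ holds, or there is a last burst or buffer round $r$ in which the player changes balls.

Fix $r$. Condition on $H_t$ and on a history, with no audit in this cycle, up to a decision to change balls in round $r$. By Lemma~\ref{lem:sym}(c), the new ball is uniform among the balls with the chosen status, other than the old ball. At least one of these candidates is extra, since each status that occurs is shared by at least two extra balls. The candidates have equal statuses in all remaining burst and buffer rounds. By Lemma~\ref{lem:sym}(b), the probability of no audit and no further change in those rounds is the same for each of them. So given that $\mathcal E$ holds with its last change in round $r$, the new ball is extra with probability at least $1/m$.

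By Lemma~\ref{lem:trap}, the expected excess in this cycle's trap is at least $mU\Pr[\mathcal X]\ge U\Pr[\mathcal E]$. With~\eqref{eq:pay}, this gives $\E[c'+\text{excess}]\ge U\,\E c$. Outside the traps, ball $1$ is hit $U$ times for each hit in the small game. Summing over cycles, the large player's expected payment exceeds the expected number of hits on ball $1$ by at least $U\Delta$.\qed
\end{proof}

\subsection{From the Shell Game to \flipit{}}

We now design a schedule in which the best use of a frame of time is one move, at any of $m$ equally good ticks. These ticks play the role of the cups.

\begin{lemma}\label{lem:embed}
Suppose that an instance with $m\ge2$ balls and $S\ge1$ rounds has gap at least $\Delta$ at price $A$. Let $k\ge10m^2$ and $n\ge2k^2$ be integers, and put $F=(k+1)(k+2)$. If $\lfloor T/F\rfloor\ge2S$, there is a class $\mathcal C\subseteq\Qn$ of $m$ tables, differing only in their first move, with
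\[
R_T(\mathcal C)\ge(\Delta-2)/A-k .
\]
\end{lemma}
\begin{proof}
\emph{The schedule.} Split time into $N=\lfloor T/F\rfloor$ frames, and number the ticks of each frame $1,\dots,F$. Player~0 moves at every tick after the last frame. Each frame is independently \emph{open} with probability $p=1/(k+1)$, and \emph{busy} otherwise. In an open frame, Player~0 moves only at tick $F$.

The $t$-th busy frame encodes round $t$. After round $S$ we continue with fresh uniform arrangements and no hits. For $i\in[m]$ let
\[
a_i=1+\bigl((\psi_t(i)-i)\bmod 2m\bigr),\qquad g_i=k-4m+i .
\]
Player~0 moves at every tick except those strictly between $ik-a_i$ and $ik+g_i$, for $i\in[m]$. These $m$ quiet intervals are separated by moves, and each has at most $k-1$ ticks. In addition, with probability $1/A$, independently for each frame, the quiet interval of every hit cup ends one tick earlier. Every frame ends with a move of Player~0, so neither control nor feedback crosses a frame boundary.

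\emph{One frame.} Call tick $ik$ \emph{slot} $i$. The tick of the learner's first move in a frame is chosen independently of the frame's type and of $\psi_t$. Ignore the shortening for now, since it can only reduce control. A single move at slot $i$ has expected benefit
\[
p(F-ik)+(1-p)g_i-k=2+\frac{k(k-4m)}{k+1}=:\mu\ge3,
\]
which does not depend on $i$. Every other choice for the first move has expected benefit at most $\mu-1$:
\begin{itemize}
\item A move at $ik+u$ with $1\le u<g_i$ earns $\mu-u$.
\item A move at $ik-u$ with $1\le u<2m$ gains at most $u$ more ticks than a move at the slot. It gains nothing in a busy frame with $a_i=1$, which has probability $(1-p)/m$. Since $g_i\ge6m^2$, it earns at most $\mu+u-(1-p)g_i/m\le\mu-m$.
\item A move at any other tick gains nothing in a busy frame, so it earns at most $pF-k=2$. Not moving earns $0$.
\end{itemize}
Each further move in the frame gains at most $k-1$ ticks if the frame is busy, and none if it is open. It therefore lowers the benefit by at least $1$.

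\emph{The shell player.} Given an LM learner, a shell player simulates the schedule, drawing frame types and shortening coins itself. In the busy frame of round $t$, if the learner's first move is at slot $i$, the player bets on and follows cup $i$. It learns $\psi_t(i)$ and returns the age $a_i$. If the learner moves again, the player audits, and then knows the whole frame. If the first move is not at a slot, or there is none, it bets and follows arbitrarily and audits. Should the frames run out before round $S$, it finishes without audits.

For a given frame, let $c$ be the payment in the round it encodes, and let $\chi$ indicate that ball $1$ is hit in that round. Set $c=\chi=0$ if the frame encodes none of the $S$ rounds. A first move at a hit slot loses one tick with probability $1/A$. Together with the previous paragraph, this shows that the learner's expected benefit in the frame is at most $\mu-\E c/A$.

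\emph{The tables.} Set $w(1+(d\bmod2m))=F+dk$ for $|d|<m$, and $w=F$ at all other ages. All values are at most $2k^2$. Let $\mathcal C$ consist of the tables with this function $w$ whose first move is at one of the $m$ slots. A move at slot $i$ of a busy frame leads to slot $\psi_t(i)$ of the next frame. In an open frame the age is $ik>2m$, and the slot stays the same. So the table that starts at slot $\sigma_1(1)$ always moves at the cup of ball $1$. Its expected benefit in a frame is $\mu-\E\chi/A$. After the last frame it moves at most once, while the learner earns at most $0$.

The expected regret is thus at least $A^{-1}\E\sum(c-\chi)-k$, with the sum over frames. The number of open frames has mean and variance at most $N/4$. By Chebyshev's inequality, the frames run out with probability at most $4/N$. The rounds played after that have expected total payment at most $4S/N\le2$. Hence $\E\sum(c-\chi)\ge\Delta-2$. The random schedule is drawn independently of the learner, so some fixed schedule attains the bound.\qed
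\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Set
\[
T'=\frac T{4k^2},\qquad\kappa=(4000K\ln T)^2,\qquad A=\Bigl\lfloor\frac{(T')^{1/K}}2\Bigr\rfloor,\qquad U=\Bigl\lfloor\frac A\kappa\Bigr\rfloor .
\]
The hypothesis $T\ge M$ says that $(T')^{1/K}\ge9\kappa$. It follows that $U\ge(T')^{1/K}/(8\kappa)\ge1$. For $m\le4K+2\le5K$ we have $10^4m^4L^2\le\kappa$, because $L\le(\log_2T)/K$.

Start with two balls and one round in which only ball $2$ is hit. Any bet is hit with probability $1/2$, so the gap is at least $1/2$. Apply Lemma~\ref{lem:amplify} $K$ times. The result has $m=4K+2$ balls, $S\le(2A)^K\le T'$ rounds, and gap at least $U^K/2$. Since $k\ge10m^2$ and $\lfloor T/F\rfloor\ge2T'$, Lemma~\ref{lem:embed} gives regret at least
\[
\frac{U^K}{2A}-k-2\ge\frac{(T')^{1-1/K}}{(8\kappa)^K}-k-2\ge\frac{T^{1-1/K}}M-k-2 .
\]
\qed

\section{Generalized \Chase{} Strategy}\label{sec:general}

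We now tune \Chase{} to the horizon, which completes the main theorem. We then remove its dependence on both the horizon and the number of states.

\subsection{The Minimax Rate}

Let $n(T)=\lfloor\exp((\ln T)^{1/4})\rfloor$ and $\epsilon(T)=e^{-c_1\lambda(T)}$, for a constant $c_1>0$. For large $T$ we have $\ln n(T)\le\sqrt{\ln(1/\epsilon(T))}$, and
\[
\frac{\ln^2(1/\epsilon(T))}{\ln\ln(1/\epsilon(T))}=(2+o(1))\,c_1^2\ln T .
\]
Fix $c_1$ so small that Theorem~\ref{thm:upper} gives $B\le\sqrt T$ for large $T$. With these parameters, the regret of \Chase{} against $\mathcal F_{n(T)}$ at every horizon up to $T$ is at most
\begin{equation}\label{eq:tuned}
5(1+k)\,Te^{-c_1\lambda(T)} .
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Adding unused states shows that $\Fn\subseteq\mathcal F_{n(T)}$. Also $\ln(1+k)\le(\ln T)^{1/4}=o(\lambda(T))$. So~\eqref{eq:tuned} gives the upper bound with $c=c_1/2$.

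For the lower bound take $K=\lceil\sqrt{\ln T/\ln\ln T}\rceil$ in Theorem~\ref{thm:lower}. For large $T$ we have $250K^2\le\ln T\le k$. Moreover $\ln M=O(\lambda(T))$, so $T\ge M$, and $T^{-1/K}\ge e^{-\lambda(T)}$. The term $k+2=T^{o(1)}$ is negligible.\qed

\subsection{Play Without Parameters}

\emph{Generalized} \Chase{} plays in phases of lengths $2^i$ for $i\ge i_0$, where $i_0$ is an absolute constant large enough for~\eqref{eq:tuned}. In phase $i$ it restarts \Chase{} with parameters $n(2^i)$ and $\epsilon(2^i)$. Its only input is its own move cost.

Call a random schedule \emph{stationary} if the process $(\mathbf 1\{t\in x\})_{t\ge1}$ is stationary. Examples are the Periodic strategy with uniform phase, integer Renewal strategies of finite mean started in equilibrium, and schedules driven by a stationary hidden Markov chain.

\begin{theorem}\label{thm:general}
Let $k>0$, and let $\mathcal G$ be generalized \Chase{}.
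\begin{enumerate}
\item[(i)] For every $n$ there is a constant $C_{k,n}$ such that $R_T(\mathcal G,\Fn)\le C_{k,n}Te^{-c_1\lambda(T)}$ for all $T\ge3$.
\item[(ii)] For a stationary schedule, let $V_T$ be the largest expected benefit over $T$ ticks of any LM strategy, which may depend on the schedule's law. Then $(V_T-\E\beta_T(\mathcal G,x))/T\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The finitely many phases with $n(2^i)<n$ contribute a constant. By~\eqref{eq:tuned} and the remark that ends Section~\ref{sec:upper}, every other phase contributes at most $5(1+k)2^ie^{-c_1\lambda(2^i)}$, whether or not it is complete. The ratio of consecutive terms tends to $2$, and only phases with $2^i\le T+2^{i_0}$ have begun. The sum is $O((1+k)Te^{-c_1\lambda(T)})$.

(ii) Fix $m$. There are finitely many deterministic LM strategies for $m$ ticks, and one of them attains $V_m$. Replay it on consecutive segments of $m$ ticks, replacing a feedback $\tau$ at the $j$-th tick of a segment by $\min(\tau,j)$. This is a finite-state strategy. In each segment it acts as if Player~0 had moved just before the segment, and it earns at least what it would earn in that case. By stationarity, its expected benefit per segment is at least $V_m$. Part (i) holds for every schedule, so
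\[
\liminf_{T\to\infty}\frac{\E\beta_T(\mathcal G,x)}T\ge\sup_m\frac{V_m}m\ge\limsup_{T\to\infty}\frac{V_T}T .
\]
Since $\E\beta_T(\mathcal G,x)\le V_T$, the claim follows.\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We studied learning in discrete \flipit{} with no statistical assumption on a non-adaptive opponent. One LM strategy asymptotically does at least as well as every finite-state LM strategy on every schedule, and is asymptotically optimal in expectation against every stationary schedule. Learning takes quasi-polynomially many ticks. No rule that uses only LM feedback, including \Q{}, reduces this to a polynomial in the worst case. In the range of Theorem~\ref{thm:main}, the minimax regret is $T\exp(-\Theta(\sqrt{\ln T\ln\ln T}))$.

Several questions remain. Our bounds do not match when $k$ and $n$ are fixed, and a regret of $T^{1-\delta}$ with $\delta$ depending on $n$ may be possible there. The constants in the lower bound are large, so it says nothing about the horizons used in experiments. \Chase{} keeps a weight for every strategy in $\Fn$, and we do not know whether the same regret can be reached with efficient computation. Finally, all our upper bounds rely on the schedule being fixed in advance, and they leave open what can be learned against an opponent that also adapts.

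\end{document}
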